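# Geodesics in the Level Sets of Half-Rectified Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The level sets of wide neural networks are known to be connected, or nearly so, but little is known about how far one has to travel inside them. Freeman and Bruna proposed to measure their non-convexity by the *normalized geodesic length*, the ratio of the intrinsic to the Euclidean distance. They observed that it grows as the loss decreases.

We determine how fast it can grow for one-hidden-layer ReLU networks with weight decay. Let the path exceed the energy level of its endpoints by $\eta$, and let the width be at least of order $1/\eta$. The worst-case normalized length is then of order
$$\eta^{-1/(3+\beta)}+(M\eta)^{-1/(1+\beta)},$$
where $\beta\in[0,1]$ measures the smoothness of the inputs and $M$ is the number of neurons over which the weights are spread. For well-spread networks the exponent is $1/3$ on arbitrary data and $1/4$ on smooth data. The bound does not depend on the dimension or the sample size, and it is attained by global minimizers in dimension two.

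Only nearby networks produce this growth: two networks of norm at most $R$ are joined by a path of length asymptotically $\pi R$, and $\pi$ is optimal. When the path must stay at the original level, the intrinsic distance obeys, in the wide limit, a Hölder inequality with the optimal exponent $(3+\beta)/4$.

## 1 Introduction

Two trained networks can usually be joined by a path of low loss. Freeman and Bruna [5] separated this phenomenon into a topological question, whether such a path exists, and a geometric one, how long it must be. They addressed the first with a theorem and the second with an algorithm. In their experiments the normalized geodesic length stays near one at high loss and then increases, in several cases roughly as a power law.

Most later work concerns the first question. Low-loss paths were found at scale in [3, 6]. Connectedness or the absence of bad valleys was proved under overparametrization in [12, 17], and with weight decay in [8, 18]. Small barriers follow from dropout stability [9, 15] or from neuron alignment [4], and [1] extends the barrier estimate of [5] to Lipschitz losses. The closest work on the second question is that of Lin, Li and Wu [10]. They consider an unregularized student of an orthonormal $k$-neuron teacher with spherical inputs. They bound the normalized length by $O(\sqrt k)$ for two uniformly random global minima, and by $1+O(m^{-1/2})$ for random sparse minima of width $m$. We know of no earlier bound for general data and arbitrary pairs, nor of one that gives the dependence on the energy level.

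We ask how large the normalized length can be once the width suffices for a path to exist, and we answer up to constant factors for one hidden layer with weight decay. The upper bound moves the neurons in carefully balanced batches, which trades barrier height for length. The lower bound shows that no path improves on this trade, however many extra neurons it uses. Our Hölder estimate is an analogue for level sets of Shnirelman's inequality for volume-preserving maps [14, 16].

Several tools are borrowed. Interpolation through vacant neurons appears in [5, 18], and the sampling argument is Maurey's [13]. Our batches come from a randomized form of iterated rounding [2], combined with the backward induction that Grinberg and Sevast'yanov used for the Steinitz lemma [7]. The lower bound uses a Cauchy–Schwarz argument familiar from phase transitions [11]. We prove all that we need from these sources.

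Section 2 gives the upper bounds and Section 3 the matching lower bounds. Section 4 lists open questions. Proofs are in the appendices.

## 2 Geometry of Level Sets

Let $(X,Y)\sim P$ take values in $\mathbb R^n\times\mathbb R$, with $|X|\le1$ and $|Y|\le1$. The measure $P$ may be empirical. A neuron is a vector $u=(w,a)\in\mathbb R^{n+1}$, and it computes $\phi(u)(x)=a\rho(\langle w,x\rangle)$, where $\rho(z)=\max(0,z)$. For a network $\theta=(\theta_1,\dots,\theta_m)$ and $\kappa>0$, set
$$\Phi(\theta)=\sum_{i=1}^m\phi(\theta_i),\qquad F(\theta)=\|\Phi(\theta)-Y\|^2+\kappa|\theta|^2,\qquad \Omega(\lambda)=\{\theta:F(\theta)\le\lambda\}.$$
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm of $L^2(P)$. Let $F_*$ be the infimum of $F$ over all widths. Since $F(0)\le1$, we take endpoints at levels $\lambda\le1$. They satisfy $|\theta|^2\le1/\kappa$.

For distinct networks $\theta^A,\theta^B$ of width $m$, write
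$$D=|\theta^A-\theta^B|,\qquad d_\lambda=\inf\{\operatorname{length}(\gamma):\gamma\text{ joins }\theta^A\text{ to }\theta^B\text{ in }\Omega(\lambda)\}.$$
The normalized geodesic length is $d_\lambda/D$. As in the connectedness theorem of [5], we allow a small increase of energy, denoted $\eta\in(0,1]$.

### 2.1 Distant networks

At large scale, distances in a level set are asymptotically no larger than on a round sphere.

**Proposition 2.1.** *There is $C=C(\kappa)$ such that, if $m\ge C/\eta$, any $\theta^A,\theta^B\in\Omega(\lambda)$ of norm at most $R$ satisfy*
$$d_{\lambda+\eta}\le\pi R\left(1+\frac{C}{\sqrt{m\eta}}\right).$$

Near the optimum the level sets concentrate around a sphere, which gives a bound in the other direction.

**Corollary 2.2.** *Assume $F_*<F(0)$, and let $\epsilon\to0$ with $m\epsilon\to\infty$. If the angle between $\theta^A,\theta^B\in\Omega(F_*+\epsilon/2)$ tends to $\omega>0$, then*
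$$\frac{\omega}{2\sin(\omega/2)}-o(1)\le\frac{d_{F_*+\epsilon}}{D}\le\frac{\pi}{2\sin(\omega/2)}+o(1).$$

For nearly orthogonal parameter vectors, the normalized length therefore lies asymptotically between $\pi/(2\sqrt2)\approx1.11$ and $\pi/\sqrt2\approx2.22$. It stays bounded, and it does not tend to one as it does for the sparse unregularized minima of [10].

If $(X,Y)$ and $(-X,-Y)$ have the same law, then $F(-\theta)=F(\theta)$ and we may take $\omega=\pi$. The two bounds then agree, so the constant $\pi$ in Proposition 2.1 is optimal.

### 2.2 Nearby networks

#### 2.2.1 Preliminaries

Two parameters control the geometry at small scale. The first concerns the data. For $\beta\in[0,1]$, we call $P$ *$(\beta,\Lambda)$-regular* if
$$P\big(\langle w,X\rangle\langle w',X\rangle<0\big)\le\Lambda\,\angle(w,w')^\beta\qquad\text{for all }w,w'\ne0.$$
Every distribution is $(0,1)$-regular. Rotation-invariant inputs are $(1,1/\pi)$-regular in every dimension. From now on $P$ is $(\beta,\Lambda)$-regular, and $C,c>0$ denote constants that depend only on $\kappa$ and $\Lambda$.

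The second parameter concerns the endpoints. For $M\ge1$, we call $\theta$ *$M$-spread* if $|\theta_i|^2\le1/(\kappa M)$ for every $i$. Every point of $\Omega(1)$ is $1$-spread. If its neurons have comparable norms, it is $M$-spread with $M$ of order $m$.

**Proposition 2.3.** *If $m\ge C/\eta$, any $M$-spread $\theta^A,\theta^B\in\Omega(\lambda)$ satisfy*
$$\frac{d_{\lambda+\eta}}{D}\le C\left(1+\sqrt{\frac{D^{1+\beta}}{\eta}}+(M\eta)^{-\frac1{1+\beta}}\right).$$

The idea is as follows. Moving all neurons at once creates a barrier of order at most $D^{1+\beta}$. Moving them in $K$ successive batches divides the barrier by $K$, but multiplies the length only by $\sqrt K$, because the batches move in orthogonal directions. This gives the middle term. The last term comes from neurons whose own barrier exceeds $\eta$, which are rerouted through vacant neurons.

The main difficulty is that a batch also changes the loss to first order, and this change can be much larger than the barrier. We choose the batches so that the first-order term cancels exactly at all times.

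#### 2.2.2 Main result

**Theorem 2.4.** *If $m\ge C/\eta$, any $M$-spread $\theta^A,\theta^B\in\Omega(\lambda)$ satisfy*
$$\frac{d_{\lambda+\eta}}{D}\le C\left(\eta^{-\frac1{3+\beta}}+(M\eta)^{-\frac1{1+\beta}}\right).$$

Section 3 shows that this is sharp jointly in $\eta$ and $M$, for every $\beta$. The extreme cases are:

| | all pairs ($M=1$) | spread pairs ($M\ge\eta^{-2/(3+\beta)}$) |
|---|---|---|
| arbitrary data ($\beta=0$) | $\eta^{-1}$ | $\eta^{-1/3}$ |
| smooth data ($\beta=1$) | $\eta^{-1/2}$ | $\eta^{-1/4}$ |

To read the theorem as a statement about decreasing energy, take $\lambda=F_*+\eta$. Networks trained to excess loss $\eta$ are then joined below excess loss $2\eta$, and their normalized length grows at most as a power of $1/\eta$.

#### 2.2.3 Staying at the same level

Theorem 2.4 degenerates as $\eta\to0$. At a level above $F_*$, however, a path can first descend and use the energy it has saved to cross the barriers.

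**Theorem 2.5.** *Let $\lambda=F_*+\epsilon\le1$ with $\epsilon>0$, and let $m\ge\max(M,C/\epsilon)$. Any $M$-spread $\theta^A,\theta^B\in\Omega(\lambda)$ satisfy*
$$d_{\lambda+C/m}\le C\left(\epsilon^{-1/4}D^{\frac{3+\beta}{4}}+(M\epsilon)^{-1/2}\right).$$
*If $P$ has $N$ atoms and also $m\ge CN$, the same bound holds for $d_\lambda$ itself, with an additional term $C\sqrt{N/m}$.*

As $M\to\infty$, only the first term remains. For smooth data, the intrinsic and Euclidean distances are then comparable, with constant $C\epsilon^{-1/4}$. For arbitrary data, the intrinsic distance is bounded by the power $3/4$ of the Euclidean one.

## 3 Level Sets with Long Geodesics

All the exponents above are attained with inputs on the unit circle.

**Theorem 3.1.** *There are absolute constants $\kappa_0,\Lambda>0$ with the following property. Let $\kappa\le\kappa_0$, $\beta\in[0,1]$, $M\ge1$ and $0<\eta\le\kappa$. In each case below, $P$ is $(\beta,\Lambda)$-regular, $n=2$, and the endpoints are $M$-spread.*

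*(i) There is $P$ such that, at every width $m\ge2\lceil M\rceil$, two networks of loss exactly $F_*$ satisfy*
$$\frac{d_{F_*+\eta}}{D}\ge c\left(\eta^{-\frac1{3+\beta}}+(M\eta)^{-\frac1{1+\beta}}\right).$$

*(ii) If $\beta>0$, there is a single $P$, independent of $\eta$ and $M$, such that at every sufficiently large width two points of $\Omega(F_*+\eta/2)$ satisfy*
$$\frac{d_{F_*+\eta}}{D}\ge c(\kappa,\beta)\,\eta^{-\frac1{3+\beta}}.$$

*(iii) For every $\delta\in(0,1]$ there are $P$ and $\lambda\in[F_*+\kappa^2,1]$ such that, at every width $m\ge2\lceil M\rceil$, two points of $\Omega(\lambda)$ with $\delta/2\le D\le\delta$ satisfy*
$$d_{\lambda+D^2}\ge c\,D^{\frac{3+\beta}{4}}.$$

Part (i) matches Theorem 2.4. Its two minimizers differ by exchanging two groups of almost parallel neurons. Part (ii) places the neurons of a teacher on a Cantor set of directions, so that one learning problem exhibits the power law at all small energies.

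Part (iii), with $M\to\infty$, shows that the exponent of $D$ in Theorem 2.5 is optimal. In particular, $\beta=1$ is the only regularity class over which the two distances are uniformly comparable. Given that exponent, the factor $\epsilon^{-1/4}$ is also optimal: for large $M$, the pair constructed in (i) with $\eta=2\epsilon$ has $D^{3+\beta}\le C\epsilon$ and geodesic distance at least $c$.

## 4 Discussion

For wide one-hidden-layer networks with weight decay, the worst-case normalized geodesic length follows an exact power law. Its exponent is set by the smoothness of the data and the spread of the weights. Once the width exceeds $C/\eta$, additional vacant neurons do not improve it.

These are worst-case statements about shallow networks, and they do not directly describe the deep architectures tested in [5]. Within our model, Proposition 2.1 shows that unbounded growth between distant networks requires insufficient width or a suboptimal path. We leave three questions open.

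- *Depth.* Moving a batch in one layer perturbs every neuron of the next, so the barriers no longer add up neuron by neuron.
- *Trained pairs.* Which value in the interval of Corollary 2.2 is selected by independent runs of gradient descent?
- *Algorithms.* Does the Dynamic String Sampling algorithm of [5], or a variant of it, attain the bound of Theorem 2.4?

## A Building Blocks for Paths

Set
$$\psi(u)=(\phi(u),|u|^2),\qquad \Psi(\theta)=\sum_i\psi(\theta_i),\qquad G(f,q)=\|f-Y\|^2+\kappa q.$$
Then $F=G\circ\Psi$, the function $G$ is convex, and $\psi(tu)=t^2\psi(u)$ for $t\ge0$. We also have
$$\|\phi(u)\|_\infty\le|u|^2/2,\qquad\|\phi(u)-\phi(u')\|_\infty\le\max(|u|,|u'|)\,|u-u'|,\tag{1}$$
the second bound by differentiating along the segment.

We call an index $i$ a *slot*, and say that it is *vacant* if $\theta_i=0$. If $\theta$ and $\theta'$ occupy disjoint sets of slots, homogeneity and convexity give
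$$F(\cos\omega\,\theta+\sin\omega\,\theta')\le\cos^2\omega\,F(\theta)+\sin^2\omega\,F(\theta'),\qquad0\le\omega\le\pi/2.\tag{2}$$
This arc has speed at most $\max(|\theta|,|\theta'|)$.

For a pair $\theta^A,\theta^B$ we write
$$r_i=\max(|\theta_i^A|,|\theta_i^B|),\qquad\delta_i=|\theta_i^A-\theta_i^B|,\qquad b_i=r_i^{1-\beta}\delta_i^{1+\beta}.$$
Since $\delta_i\le2r_i$, we have $\delta_i^2\le2b_i$ and $b_i\le4r_i^2$.

### A.1 Sampling and rounding

**Lemma A.1.** *For any network $\theta$ and integer $s\ge1$, there is a network $\theta^C$ with $s$ neurons, each of norm $|\theta|/\sqrt s$, such that $F(\theta^C)\le F(\theta)+|\theta|^4/(4s)$.*

*Proof.* We may assume $\theta\ne0$. Draw $s$ neurons independently with probabilities $|\theta_i|^2/|\theta|^2$, and rescale each to the stated norm. The penalty is unchanged. The predictor has mean $\Phi(\theta)$ and, by (1), variance at most $|\theta|^4/(4s)$. $\square$

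**Lemma A.2.** *Let $I$ be finite, $y\in[0,1]^I$ and $\ell_i\in\mathbb R^k$, and let $z_i$ be vectors in a Hilbert space. There is a finitely valued random $\sigma\in[0,1]^I$, with mean $y$ and at most $k$ coordinates outside $\{0,1\}$, such that*
$$\sum_i(\sigma_i-y_i)\ell_i=0,\qquad\mathbb E\Big\|\sum_i(\sigma_i-y_i)z_i\Big\|^2\le(k+1)\sum_i\operatorname{Var}(\sigma_i)\|z_i\|^2.$$

*Proof.* Start from $y$. While more than $k$ coordinates are fractional, choose $h\ne0$ supported on $k+1$ of them with $\sum_i h_i\ell_i=0$. The line through the current point in direction $h$ meets the cube in a segment. Jump to one of its two ends, with the probabilities that make the mean displacement zero. At least one more coordinate becomes integral, so the process stops.

Each jump $\Delta$ satisfies $\|\sum_i\Delta_iz_i\|^2\le(k+1)\sum_i\Delta_i^2\|z_i\|^2$. Sum over the jumps and use the orthogonality of martingale increments on both sides. $\square$

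### A.2 Vacating slots

**Lemma A.3.** *Let $\theta^A,\theta^B$ have norm at most $R\le\kappa^{-1/2}$, and let $s$ be an integer with $1\le s\le m/16$. There are multipliers $\mu_i\in[0,2]$, at least $s$ of them zero, with $\mu_i=1$ whenever $r_i^2>4R^2/m$, such that the following holds. Each $\theta\in\{\theta^A,\theta^B\}$ is joined to $(\sqrt{\mu_i}\,\theta_i)_i$ by a path of length at most $6R\sqrt{s/m}$ on which $F\le F(\theta)+16/(\kappa^2m)$.*

*Proof.* Let $I$ consist of the $2s+6\le m/2$ indices with smallest $r_i$. Since $\sum_ir_i^2\le2R^2$, we have $r_i^2\le4R^2/m$ on $I$. Put
$$\ell_i^A=2\langle\Phi(\theta^A)-Y,\phi(\theta_i^A)\rangle+\kappa|\theta_i^A|^2,$$
and define $\ell_i^B$ likewise. Apply Lemma A.2 on $I$ with $y_i=1/2$, $\ell_i=(1,\ell_i^A,\ell_i^B)$ and $z_i=(\phi(\theta_i^A),\phi(\theta_i^B))\in L^2\oplus L^2$. Choose an outcome for which the squared norm is at most its mean. Set $\mu_i=2\sigma_i$ on $I$ and $\mu_i=1$ elsewhere. Since $\sum_I\sigma_i=s+3$ and at most three coordinates are fractional, at least $s$ of them vanish.

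Consider the path $\sqrt{1+t(\mu_i-1)}\,\theta_i$, $0\le t\le1$. The loss is quadratic in $t$, and its linear term vanishes by the choice of $\ell_i$. The increase is therefore
$$t^2\Big\|\sum_I(\mu_i-1)\phi(\theta_i)\Big\|^2\le2\sum_Ir_i^4\le\frac{16}{\kappa^2m}.$$
Neuron $i\in I$ has speed at most $r_i/(2\sqrt{1-t})$. So the length is at most $(\sum_Ir_i^2)^{1/2}\le6R\sqrt{s/m}$. $\square$

**Remark A.4.** If $P$ has $N$ atoms, take instead $\ell_i=(1,\psi(\theta_i^A),\psi(\theta_i^B))\in\mathbb R^{2N+3}$ and $|I|=2s+2(2N+3)$. For $m\ge C(s+N)$, the same proof vacates $s$ slots with $F$ constant along the path and length at most $C\sqrt{(s+N)/m}$.

### A.3 Moving one neuron

Fix $H=2+4/\kappa$.

**Lemma A.5.** *For each $i$ there is a curve $p_i:[0,1]\to\mathbb R^{n+1}$ from $\theta_i^A$ to $\theta_i^B$, with $|p_i|\le r_i$ and $|\dot p_i|\le C\delta_i$, whose defect*
$$(e_i,e_i')(\tau)=\psi(p_i(\tau))-(1-\tau)\psi(\theta_i^A)-\tau\psi(\theta_i^B)$$
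*satisfies $H\|e_i(\tau)\|_{L^1}+\kappa e_i'(\tau)\le Cb_i$.*

*Proof.* Drop the index and assume $r>0$. Let the endpoints be $(w_0,a_0)$ and $(w_1,a_1)$. First consider the segment $(w_\tau,a_\tau)$ between them, for which $e'\le0$. With $z_\tau=\langle w_\tau,X\rangle$,
$$e=a_\tau\big[\rho(z_\tau)-(1-\tau)\rho(z_0)-\tau\rho(z_1)\big]-\tau(1-\tau)(a_1-a_0)\big(\rho(z_1)-\rho(z_0)\big).$$
The bracket vanishes unless $z_0z_1<0$. In that case its absolute value is $\min\{(1-\tau)|z_0|,\tau|z_1|\}\le\tau(1-\tau)|z_1-z_0|$. Hence
$$\|e\|_{L^1}\le\tau(1-\tau)\big(\delta^2+r\delta\,P(z_0z_1<0)\big).\tag{3}$$

Let $C_1=\max(8,8H/\kappa)$. If $\delta\ge r/C_1$, then $r\delta\le C_1b$, and the segment works. If $\max(|w_0|,|w_1|)\ge r/8$, then either one of the two vectors vanishes or $\angle(w_0,w_1)\le8\pi\delta/r$. Regularity gives $r\delta\,P(z_0z_1<0)\le Cb$, and again the segment works.

In the remaining case $|w_\tau|\le r/8$ and $|a_\tau|\ge3r/4$, and we rebalance the neuron as it moves. Set
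$$p(\tau)=(h^{1/2}w_\tau,\,h^{-1/2}a_\tau),\qquad h=1+C_1\tau(1-\tau)\delta/r\in[1,2].$$
The speed is at most $C\delta$, and $e$ is the same as for the segment. The squared norm differs from that of the segment by
$$(h-1)\big(|w_\tau|^2-a_\tau^2/h\big)\le-(h-1)r^2/4.$$
Thus $|p|\le r$ and $\kappa e'\le-2H\tau(1-\tau)r\delta$. Since $\delta\le r$, (3) gives $H\|e\|_{L^1}+\kappa e'\le0$. $\square$

### A.4 Scheduling the batches

**Lemma A.6.** *For $i$ in a finite set $I$, let $b_i,\delta_i\ge0$, $\ell_i\in\mathbb R^2$ and $z_i\in L^2(P)$. For each integer $K\ge1$ there is a piecewise linear $\sigma:[0,1]\to[0,1]^I$, with $\sigma(0)=0$ and $\sigma(1)=\mathbf 1$, such that for all $t$:*

*(a) $\sum_i(\sigma_i(t)-t)\ell_i=0$;*

*(b) $\sum_{i:\,0<\sigma_i(t)<1}b_i\le K^{-1}\sum_ib_i+12\max_ib_i$;*

*(c) $\|\sum_i(\sigma_i(t)-t)z_i\|^2\le192\sum_i\|z_i\|^2$.*

*Moreover,*

*(d) $\int_0^1(\sum_i\dot\sigma_i^2\delta_i^2)^{1/2}dt\le(3K\sum_i\delta_i^2)^{1/2}$.*

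*Proof.* Put $\sigma^K=\mathbf 1$. For $j=K,\dots,1$, obtain $\sigma^{j-1}$ by applying Lemma A.2 to $y=(1-1/j)\sigma^j$, with the vectors $z_i$ and the constraints $(\ell_i,b_i)\in\mathbb R^3$. Then $\sigma^0=0$. Interpolate linearly, with $\sigma(j/K)=\sigma^j$. By induction,
$$\sum_i\sigma_i^j(\ell_i,b_i)=\frac jK\sum_i(\ell_i,b_i),\tag{4}$$
which gives (a).

Consider the step from $\sigma^{j-1}$ to $\sigma^j$. At most six coordinates are fractional at one of its ends. Since $\sigma_i^j=0$ forces $\sigma_i^{j-1}=0$, every other coordinate either stays at $0$, stays at $1$, or goes from $0$ to $1$. By (4), those of the last kind have total weight at most $K^{-1}\sum b_i+6\max b_i$. This proves (b).

For (c) and (d), fix $i$ and write $x_j=\sigma_i^j$. The conditional mean of $x_{j-1}$ is $(1-1/j)x_j$, and $\mathbb Ex_j^2\le\mathbb Ex_j=j/K$. Therefore
$$\sum_{j=1}^K\mathbb E(x_{j-1}-x_j)^2=\sum_{j=1}^K\Big(\mathbb Ex_{j-1}^2-\mathbb Ex_j^2+\frac2j\,\mathbb Ex_j^2\Big)\le-1+2=1.\tag{5}$$
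So $W=\sum_{i,j}(\sigma_i^j-\sigma_i^{j-1})^2\delta_i^2$ has mean at most $\sum\delta_i^2$. By Cauchy–Schwarz, the integral in (d) is at most $\sqrt{KW}$.

Next, the vectors $\xi_j=\sum_i\big(\sigma_i^{j-1}-(1-1/j)\sigma_i^j\big)z_i$ are martingale differences as $j$ decreases. Since (5) also bounds the sum of the expected conditional variances, Lemma A.2 gives $\sum_j\mathbb E\|\xi_j\|^2\le4\sum\|z_i\|^2$. By Doob's inequality, the sums $S_j=\sum_{l>j}\xi_l$ satisfy $\mathbb E\max_j\|S_j\|^2\le16\sum\|z_i\|^2$.

Let $Z_j=\sum_i(\sigma_i^j-j/K)z_i$. Then $Z_0=Z_K=0$ and $Z_{j-1}=(1-1/j)Z_j+\xi_j$, so
$$Z_j=\sum_{l>j}\frac{j}{l-1}\,\xi_l\qquad(j\ge1).$$
The weights are monotone in $l$ and lie in $[0,1]$. Summation by parts gives $\|Z_j\|\le2\max_l\|S_l\|$, and hence $\mathbb E\max_j\|Z_j\|^2\le64\sum\|z_i\|^2$.

By Markov's inequality, there is an outcome in which both $W$ and $\max_j\|Z_j\|^2$ are at most three times these bounds. This gives (d), and it gives (c) at the nodes. Convexity extends (c) to all $t$. $\square$

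## B Proofs

### B.1 Proof of Proposition 2.1

We may assume $R\le\kappa^{-1/2}$. Let $s=\lceil1/(\kappa^2\eta)\rceil$. Lemma A.1 applied to $\theta^A$ gives an $s$-neuron network $\theta^C$ with $|\theta^C|\le R$ and $F(\theta^C)\le\lambda+\eta$.

Use Lemma A.3 to vacate the same $s$ slots in both endpoints. For $m\ge C/\eta$ these two paths stay in $\Omega(\lambda+\eta)$. Each has length at most $6R\sqrt{s/m}$, so the new endpoints have norm at most $R(1+6\sqrt{s/m})$. Place $\theta^C$ in the vacant slots and join it to each new endpoint by the arc (2). The total length is at most $12R\sqrt{s/m}+\pi R(1+6\sqrt{s/m})$. $\square$

### B.2 Proof of Corollary 2.2

Let $\theta,\theta'$ be networks of any widths with loss at most $F_*+\epsilon$. Their concatenation, scaled by $1/\sqrt2$, has loss
$$\tfrac12\big(F(\theta)+F(\theta')\big)-\tfrac14\|\Phi(\theta)-\Phi(\theta')\|^2\ge F_*.$$
Thus $\|\Phi(\theta)-\Phi(\theta')\|\le2\sqrt\epsilon$. The two data terms then differ by at most $C\sqrt\epsilon$, and hence so do $|\theta|^2$ and $|\theta'|^2$. It follows that there is $R_*$ with $|\theta|=R_*+o(1)$ uniformly on $\Omega(F_*+\epsilon)$. We have $R_*>0$ because $F_*<F(0)$.

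Consequently $D=2R_*\sin(\omega/2)+o(1)$. Radial projection shows that every connecting path in $\Omega(F_*+\epsilon)$ has length at least $R_*\omega-o(1)$. The upper bound is Proposition 2.1 with $\eta=\epsilon/2$. $\square$

### B.3 Proof of Proposition 2.3

It suffices to build a path in $\Omega(\lambda+C\eta)$, since we may then replace $\eta$ by $\eta/C$.

**Heavy neurons.** Let $S=\{i:b_i>\eta\}$, $s=|S|$ and $T^2=\sum_Sr_i^2$. For $i\in S$ we have $r_i^2>\eta/4$ and $(\delta_i/r_i)^{1+\beta}=b_i/r_i^2>\kappa M\eta$. Hence
$$s\eta\le4T^2\le8/\kappa,\qquad T\le C(M\eta)^{-\frac1{1+\beta}}D.\tag{6}$$

If $s>0$, vacate $s$ slots by Lemma A.3. For $m\ge C/\eta$ the lemma applies, leaves the neurons of $S$ unchanged, and raises the loss by at most $\eta$. It costs length at most $C\sqrt{s/m}\le C\sqrt{s\eta}\le CT$.

From here on, $\theta^A,\theta^B,r_i,\delta_i,b_i$ refer to the new endpoints, while $D$ keeps its original value. Both endpoints received the same multipliers, so
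$$\sum_ir_i^2\le4/\kappa,\qquad\sum_i\delta_i^2\le2D^2,\qquad b_i\le2\eta\quad(i\notin S).$$
Hölder's inequality gives $\sum_ib_i\le CD^{1+\beta}$. Assign to each $i\in S$ its own vacant slot $i'$. Let $I$ be the set of slots that are neither in $S$ nor assigned.

**The path.** For $i\in I$, write $(z_i,q_i)=\psi(\theta_i^B)-\psi(\theta_i^A)$ and
$$\ell_i=\big(2\langle\Phi(\theta^A)-Y,z_i\rangle+\kappa q_i,\ \ 2\langle\Phi(\theta^B)-Y,z_i\rangle+\kappa q_i\big).$$
Take $\sigma$ from Lemma A.6 with $K=\lceil D^{1+\beta}/\eta\rceil$. Define
$$\gamma_i(t)=p_i(\sigma_i(t))\quad(i\in I),\qquad\gamma_i(t)=\sqrt{1-t}\,\theta_i^A,\quad\gamma_{i'}(t)=\sqrt t\,\theta_i^B\quad(i\in S).$$
At $t=1$ we have reached $\theta^B$, except that the heavy neurons sit in the slots $i'$. Move them back simultaneously, with $\sin\omega\,\theta_i^B$ in slot $i$ and $\cos\omega\,\theta_i^B$ in slot $i'$. This leaves $\Psi$ unchanged.

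The heavy neurons contribute at most $CT$ to the length. By Lemma A.5 and Lemma A.6(d), the neurons of $I$ contribute at most $C\sqrt K D$. Together with (6), this is the claimed bound.

**The energy.** We have the identity
$$\Psi(\gamma(t))=\big[(1-t)\Psi(\theta^A)+t\Psi(\theta^B)\big]+\sum_I(\sigma_i(t)-t)(z_i,q_i)+\sum_I(e_i,e_i')(\sigma_i(t)).$$
We add the three terms one at a time. By convexity, $G$ is at most $\lambda+\eta$ at the first.

When the second term is added, the linear change in $G$ is
$$\sum_I(\sigma_i(t)-t)\,\big\langle(1-t,t),\ell_i\big\rangle,$$
which vanishes by Lemma A.6(a). By Lemma A.6(c) and (1), the quadratic change is at most $192\sum_Ir_i^2\delta_i^2$. This is at most $C\eta$, because $\delta_i^2\le2b_i\le4\eta$ on $I$.

Before and after the third term is added, the predictor is bounded pointwise by $\frac12\sum_ir_i^2\le2/\kappa$. Any two such predictors $f,f'$ satisfy $\|f'-Y\|^2-\|f-Y\|^2\le H\|f'-f\|_{L^1}$. The defects vanish when $\sigma_i(t)\in\{0,1\}$. By Lemma A.5 and Lemma A.6(b), the third term therefore raises $G$ by at most
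$$C\sum_{i\in I:\,0<\sigma_i(t)<1}b_i\le C\big(D^{1+\beta}/K+\eta\big)\le C\eta.\qquad\square$$

### B.4 Proof of Theorem 2.4

If $D\ge\eta^{1/(3+\beta)}$, use Proposition 2.1, which gives $d_{\lambda+\eta}\le C$. Otherwise $\sqrt{D^{1+\beta}/\eta}\le\eta^{-1/(3+\beta)}$, and we use Proposition 2.3. $\square$

### B.5 Proof of Theorem 2.5

Let $s=\lceil1/(\kappa^2\epsilon)\rceil$. Apply Lemma A.1 to a network of loss at most $F_*+\epsilon/4$. We obtain $\theta^C$ with $F(\theta^C)\le\lambda-\epsilon/2$ and with $s$ neurons, each of squared norm at most $\kappa\epsilon$.

Let $C_0$ exceed both $16/\kappa^2$ and the constant in the width condition of Proposition 2.3, and put $\lambda'=\lambda+C_0/m$. Vacate $s$ slots by Lemma A.3. These paths stay in $\Omega(\lambda')$ and have length at most $C/\sqrt{m\epsilon}\le C/\sqrt{M\epsilon}$. Place $\theta^C$ in the vacant slots, and set
$$h=(D^{3+\beta}/\epsilon)^{1/4}+\big(2C_0/(M\epsilon)\big)^{1/2}.$$
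It remains to join the new endpoints with length at most $Ch$. If $h\ge1$, the two arcs (2) through $\theta^C$ do so.

Otherwise follow both arcs until $\sin\omega=h$, which costs length at most $Ch$. Put $\eta=\epsilon h^2/2$, so that $\eta\ge C_0/M\ge C_0/m$. By (2), the two points reached lie in $\Omega(\lambda'-\eta)$, and $\lambda'-\eta\le1$. They are at most $\sqrt2D$ apart. Each of their neurons has squared norm at most $\max\{2/(\kappa M),\kappa\epsilon h^2\}\le C\eta$, so they are $\max(1,c/\eta)$-spread. Proposition 2.3 joins them in $\Omega(\lambda')$ with length at most
$$CD+C\sqrt{D^{3+\beta}/\eta}\le Ch.$$
Here we used $D\le Ch$, which holds because $D\le2\kappa^{-1/2}$ and $\epsilon\le1$.

If $P$ has $N$ atoms, use Remark A.4 in place of Lemma A.3 and take $\lambda'=\lambda$. $\square$

### B.6 Proof of Theorem 3.1

We design the data so that a neuron pays a penalty whenever its direction lies in one of a prescribed family of gaps. We then bound the length needed to carry many neurons across these gaps.

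**The data.** Let $\mathcal I$ be a family of disjoint open intervals in $(0,1)$, the *gaps*, such that
$$\sum_{I\in\mathcal I}|I|^{\beta-1}|I\cap J|\le20\,|J|^\beta\qquad\text{for every interval }J.\tag{7}$$
Each summand is at most $|J|^\beta$, so a single gap always qualifies.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Let $\zeta\in\{0,1\}$. Define the following functions on $[0,\pi)$, and extend them $\pi$-periodically:
$$v(\alpha)=\sum_{I\in\mathcal I}|I|^{1+\beta}\chi\Big(\frac{\alpha-\inf I}{|I|}\Big),\qquad v_0(\alpha)=\chi(\alpha-3/2),$$
$$g=1-v+\zeta v_0\ge0,\qquad \varpi=1+\sum_{I\in\mathcal I}|I|^{\beta-1}\mathbf 1_I.$$
By (7), the series for $v''$ converges in $L^1$. We also have $|g''+g|\le C_2\varpi$ with an absolute constant $C_2$.

Let $\Gamma$ have density $\varpi/Z$ on $[0,2\pi)$, where $2\pi\le Z\le2\pi+40$, and put $X=(\sin\Gamma,-\cos\Gamma)$. The event $\langle w,X\rangle\langle w',X\rangle<0$ consists of two arcs of length $\angle(w,w')$. So (7) gives $(\beta,\Lambda)$-regularity with an absolute $\Lambda$.

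Write $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$, so that $\langle\mathbf e(\alpha),X\rangle=\sin(\Gamma-\alpha)$. Given a probability measure $\nu$ on $[0,1]\setminus\bigcup\mathcal I$, let
$$Y=f_0(X)+\xi,\qquad f_0=\frac12\int\rho(\langle\mathbf e(\alpha),\cdot\rangle)\,d\nu(\alpha),\qquad\xi=\frac{\kappa Z\,(g''+g)(\Gamma)}{2\varpi(\Gamma)}.$$
For a small absolute $\kappa_0$ we have $|Y|\le1$ and $F_0:=\kappa+\|\xi\|^2\le1/2$. Two integrations by parts give
$$\mathbb E\big[\xi\,\rho(\langle\mathbf e(\alpha),X\rangle)\big]=\frac\kappa2\int_\alpha^{\alpha+\pi}(g''+g)(t)\sin(t-\alpha)\,dt=\kappa g(\alpha).$$
Expanding the square, and using $g=1$ on the support of $\nu$, we obtain at every width
$$F(\theta)=F_0+\|\Phi(\theta)-f_0\|^2+\kappa\sum_i\big(|\theta_i|^2-2a_i|w_i|\,g(\arg w_i)\big).\tag{8}$$
When $w_i=0$ we read $v$ and $v_0$ as zero. Since $2a_i|w_i|\le|\theta_i|^2$ and $g\ge0$,
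$$U(\theta):=\sum_i|\theta_i|^2v(\arg w_i)\le\frac{F(\theta)-F_0}{\kappa}+\zeta\sum_i|\theta_i|^2v_0(\arg w_i).\tag{9}$$

All our endpoints have $Q$ nonzero neurons, in the first $Q$ slots. Each is of the form $(\mathbf e(\alpha),1)/\sqrt{2Q}$ with $\alpha\in[0,1]\setminus\bigcup\mathcal I$. For such networks the last sum in (8) vanishes.

**The cost of crossing.** Suppose that, for each $i\le Q$, the angles of $\theta_i^A$ and $\theta_i^B$ lie on opposite sides of a gap of length $\delta$. We claim that if a connecting path has length $L\le1/4$ and satisfies $U\le E$ throughout, then
$$E\ge\frac{\delta^{1+\beta}}{8Q}\qquad\text{and}\qquad L\sqrt E\ge\frac{\delta^{(3+\beta)/2}}{48}.\tag{10}$$

Parametrize the path by arclength, and let $L_i$ be the distance travelled by neuron $i$. Minkowski's inequality gives $\sum_iL_i^2\le L^2\le1/16$. So at least $Q/2$ of the first $Q$ neurons have $L_i\le(8Q)^{-1/2}$, which is half the initial value of $|w_i|$.

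Such a neuron keeps $|w_i|\ge(8Q)^{-1/2}$, and its angle stays within $\pi/6$ of its initial value. It cannot go around the circle, so it crosses the middle third of its gap. There $|\theta_i|^2v\ge\delta^{1+\beta}/(8Q)$, which proves the first inequality. It travels at least $\frac\delta3(8Q)^{-1/2}$ during this crossing. By Cauchy–Schwarz,
$$\frac Q2\cdot\frac{\delta^{(3+\beta)/2}}{24Q}\le\int\sum_i|\theta_i|\sqrt{v(\arg w_i)}\,|\dot\theta_i|\,dt\le\int\sqrt U\,|\dot\theta|\,dt\le L\sqrt E,$$
which proves the second.

**Part (i).** Take $\zeta=0$, $Q=2\lceil M\rceil$, $E=\eta/\kappa\le1$, and the single gap $(0,\delta)$ with
$$\delta=\min\big\{E^{1/(3+\beta)},\,(9QE)^{1/(1+\beta)}\big\}.$$
Let $\nu$ be uniform on $\{0,\delta\}$. Give $\theta^A$ half of its $Q$ neurons at each of these angles, and let $\theta^B$ exchange the two halves. Both networks are $M$-spread, and $D=\sqrt2\sin(\delta/2)\in[\delta/2,\delta]$. They have loss $F_0$ by (8), and $F_0=F_*$ by (9).

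Again by (9), $U\le E$ on $\Omega(F_*+\eta)$. Whichever term attains the minimum in $\delta$, (10) shows that every connecting path has length at least $1/48$. Hence $d_{F_*+\eta}/D\ge1/(48\delta)$, which is the claim.

**Part (ii).** Take $\zeta=0$ and $q=3^{-1/\beta}\le1/3$. Let $\nu$ be the law of $(1-q)\sum_{j\ge1}x_jq^{j-1}$ for independent fair digits $x_j\in\{0,1\}$. Let $\mathcal I$ be the gaps of the Cantor set that supports $\nu$. There are $2^{j-1}$ gaps of generation $j$, each of length $(1-2q)q^{j-1}$.

To check (7), we may assume $J\subset[0,1]$ and $q^k<|J|\le q^{k-1}$. The gaps of generation less than $k$ have length at least $|J|$. At most two of them meet $J$, and they contribute at most $2|J|^\beta$. The other gaps lie in the construction intervals of length $q^{k-1}$. At most two of these intervals meet $J$, and the gaps in each contribute at most
$$\sum_{l\ge0}2^lq^{(k-1+l)\beta}=9q^{k\beta}\le9|J|^\beta.$$

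Let $j$ be the least positive integer with $q^{j-1}\le\eta^{1/(3+\beta)}$, and let $Q=2^l$ with $l\ge j$. Index the neurons of $\theta^A$ by the strings $(x_1,\dots,x_l)$, and give them the angles $(1-q)\sum_{k\le l}x_kq^{k-1}$. Obtain $\theta^B$ by flipping digit $j$ in every angle.

Both predictors are within $q^l$ of $f_0$, so both losses are at most $F_0+q^{2l}$. Together with (9), this shows $F_*=F_0$. For large $l$, the endpoints are $M$-spread and lie in $\Omega(F_*+\eta/2)$.

We have $D\le\eta^{1/(3+\beta)}$. The two angles of each neuron are separated by a gap of generation $j$, whose length is at least $(q/3)\eta^{1/(3+\beta)}$. By (9) and (10) with $E=\eta/\kappa$, every connecting path in $\Omega(F_*+\eta)$ has length at least $c(\kappa,\beta)$.

**Part (iii).** Use the gap $(0,\delta)$ for the given $\delta$, with $\nu$, $Q$ and the endpoints as in part (i), but now take $\zeta=1$. Put $\lambda=F_0$. By (8), appending the neuron $\sqrt\kappa\,(\mathbf e(2),1)$ to $\theta^A$ changes the loss by at most $\kappa^2-2\kappa^2$. So $F_*\le\lambda-\kappa^2$.

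Consider a connecting path of length $L\ge D$ in $\Omega(\lambda+D^2)$. The support of $v_0$ is at angular distance at least $1/2$ from $[0,1]$. If $v_0(\arg w_i)>0$, then $|w_i-w_i^A|\ge\sin(1/2)\,|w_i^A|$, and hence $|\theta_i|\le C|\theta_i-\theta_i^A|$. This also holds for slots that were initially vacant. Thus (9) gives
$$U\le D^2/\kappa+C|\theta-\theta^A|^2\le CL^2$$
along the path. By (10), either $L>1/4$ or $L^2\ge c\,\delta^{(3+\beta)/2}$. In both cases $L\ge cD^{(3+\beta)/4}$. $\square$
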